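# A Multi-Letter Mr. Gerber's Lemma: Parities and Hamming Syndromes Are Least Informative

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X^n$ be uniform on $\{0,1\}^n$ and let $Y^n$ be its output through a memoryless binary symmetric channel. We ask how small $I(W;Y^n)$ can be for a given $I(W;X^n)$ when $W$ is an arbitrary randomized function of $X^n$. For $n=1$ the answer is Mr. Gerber's Lemma, which does not tensorize. We prove a lower bound for every $n$ and characterize when it is attained. At every noise level, an erased parity is optimal up to one bit, and for $n=2^r-1$ the Hamming syndrome is optimal at $r$ bits. The bound follows from a general result. For every initial value, we find the largest loss of relative entropy that a finite reversible Markov chain with exit rates at most one can cause in a given time. The optimality of parity extends to all binary-input symmetric channels and to the power $f$-informations of orders $0<\alpha\le2$.

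## I. Introduction

The Information Bottleneck [1] and the Privacy Funnel [2] are the upper and lower boundaries of the set of pairs $(I(W;X),I(W;Y))$ with $W\to X\to Y$. For a binary symmetric channel (BSC), the upper boundary is Mrs. Gerber's Lemma [3]. Hsu, Asoodeh, Salamatian and Calmon [4] found the lower boundary and named it Mr. Gerber's Lemma. For a uniform input and crossover probability $\delta$, it reads
$$I(W;Y)\ \ge\ \Big(1-\frac{h_b(\delta)}{\ln2}\Big)I(W;X),$$
where $h_b$ is the binary entropy and information is measured in nats.

Mrs. Gerber's Lemma owes its applications to the fact that it holds for blocks: the bottleneck of $n$ independent copies is determined by one copy [3], [5]. The funnel has no such property [6], [7]. Its block version is
$$\mathsf F_n(x)\triangleq\min_{W\to X^n\to Y^n} I(W;Y^n)\quad\text{s.t.}\quad I(W;X^n)\ge x, \tag{1}$$
where $X^n$ is uniform and the channel is a memoryless BSC with $\rho\triangleq1-2\delta\in(0,1)$.

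Hashing [8] shows that $\mathsf F_n(nR)/n\to(R-h_b(\delta))_+$, a limit that vanishes on the whole range of rates where privacy is possible. Calmon *et al.* [6] showed that the initial slope of $\mathsf F_n$ is at most $\rho^{2n}$. Comparison with an erasure channel in the more-capable order [9] shows that this slope is at least $(1-h_b(\delta)/\ln2)^n$, which is exponentially smaller. The convex-envelope algorithm of [4], [5] would have to work on a simplex of dimension $2^n-1$, and computing funnels is NP-hard in general [10].

We prove an $n$-letter Mr. Gerber's Lemma. Let $d(\cdot\|\cdot)$ be the binary divergence, and for $M>1$ let
$$c_M(\theta)\triangleq d\Big(\theta+\frac{1-\theta}{M}\,\Big\|\,\frac1M\Big).$$
For integer $M$, this is the capacity of an $M$-ary symmetric channel. Define
$$G_t(x)\triangleq\begin{cases}\dfrac{x}{\ln 2}\,c_2(e^{-2t}), & 0\le x\le\ln2,\\[2mm] c_M\big(e^{-tM/(M-1)}\big), & x=\ln M\ge\ln2 .\end{cases} \tag{2}$$
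Our main result is that
$$I(W;X_t)\ \ge\ G_t\big(I(W;X_0)\big) \tag{3}$$
whenever $W\to X_0\to X_t$ and $(X_s)$ is a finite, stationary, reversible Markov chain with exit rates at most one. No larger continuous function has this property.

On the cube, (3) gives $\mathsf F_n\ge G_t$ with $e^{-2t}=\rho^n$. This determines $\mathsf F_n$ exactly up to one bit, and at $r$ bits whenever $2^r-1$ divides $n$. In particular, the initial slope of $\mathsf F_n$ is $c_2(\rho^n)/\ln2$. A separate short argument determines $\mathsf F_n$ between $n-1$ and $n$ bits.

These results are lower-boundary counterparts of the Courtade–Kumar conjecture [11] that dictators are the most informative Boolean functions, which was recently proved [12]–[14]. When $W$ is deterministic and uniformly distributed, our bound follows from Fano's inequality and a classical spectral estimate. That estimate belongs to Delsarte's method [15] and underlies Friedman's bound on resilient functions [16]. See also [17] for the optimality of Hamming codes for pair energies. The difficulty in (1) is that the posteriors of $X^n$ are arbitrary distributions, constrained only through their average entropy. Two comparison principles overcome this, one for each branch of (2). The first writes the inverse channel as a signed mixture of channels, a device familiar from quantum error mitigation [18]. The second transfers quadratic bounds for sets to entropy bounds for all distributions.

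Section II states the two principles. Section III applies them to Markov chains, and Section IV to binary sources. The longer proofs are in the Appendix.

## II. Comparison Principles

### A. Notation

Alphabets are finite, except for the channel outputs in Section IV-A. We write $\mathbf q=P_X$ and let $\mathbf T$ be the column-stochastic matrix of $P_{Y|X}$. Both $\mathbf q$ and $\mathbf{Tq}$ have full support. A generic input distribution is $\mathbf p$, and $u=\mathbf p/\mathbf q$ is its density. For convex $f$, we set $D_f(\mathbf p\|\mathbf q)=\mathbb E f(u(X))$ and $I_f(W;X)=D_f(P_{WX}\|P_WP_X)$.

For $0<\alpha\le2$, let
$$f_\alpha(u)=\frac{u^\alpha-1-\alpha(u-1)}{\alpha(\alpha-1)}\quad(\alpha\ne1),\qquad f_1(u)=u\ln u-u+1 .$$
The orders $\alpha=\frac12,1,2$ give Hellinger, Shannon and $\chi^2$-information, up to constant factors. Put
$$J_\alpha(z)=\tfrac12\big[f_\alpha(1+z)+f_\alpha(1-z)\big],\qquad \gamma_\alpha(\theta)=\frac{J_\alpha(\theta)}{J_\alpha(1)} .$$
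Thus $\gamma_1(\theta)=c_2(\theta)/\ln2$ and $\gamma_2(\theta)=\theta^2$.

We use two elementary operations.

- *Erasing.* Replacing $W$ by an erasure symbol, independently of everything else, multiplies $I_f(W;X)$ and $I_f(W;Y)$ by the same factor. Hence the constraint in (1) may be taken with equality. The minimum in (1) is attained by [4, Lemma 1].
- *Lifting.* Given $W$, take the reference law $P_W\times\mathbf q$ and the channel that applies $\mathbf T$ to the second coordinate and keeps the first. For the input $P_{WX}$, the divergences before and after this channel are $I_f(W;X)$ and $I_f(W;Y)$.

### B. Signed Inverses

For $\theta\in(0,1]$, write $a=(1+\theta)/2$ and $b=(1-\theta)/2$.

**Definition 1.** $P_{XY}$ is *$\theta$-invertible* if there are channels $\mathbf R_+,\mathbf R_-$ from $\mathcal Y$ to $\mathcal X$, each mapping $P_Y$ to $P_X$, such that
$$(a\mathbf R_+-b\mathbf R_-)\mathbf T=\theta\mathbf I .$$

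A BSC with uniform input is $\rho$-invertible: take the identity and the bit flip. The product of a $\theta_1$-invertible source and a $\theta_2$-invertible source is $\theta_1\theta_2$-invertible. To see this, expand the tensor product of the two signed inverses. Its positive terms have total weight $a_1a_2+b_1b_2=(1+\theta_1\theta_2)/2$.

Among all $\theta$-invertible sources, on any alphabets, the BSC permits the least leakage per unit of information.

**Theorem 1 (Linear Bound).** *If $P_{XY}$ is $\theta$-invertible and $0<\alpha\le2$, then for every $\mathbf p$,*
$$D_{f_\alpha}(\mathbf{Tp}\|\mathbf{Tq})\ \ge\ \gamma_\alpha(\theta)\,D_{f_\alpha}(\mathbf p\|\mathbf q).$$
*Consequently, $I_{f_\alpha}(W;Y)\ge\gamma_\alpha(\theta)I_{f_\alpha}(W;X)$ whenever $W\to X\to Y$.*

*Proof.* See the Appendix. ∎

### C. From Sets to Distributions

Suppose now that $(X,Y)$ and $(Y,X)$ have the same law, and that constants $A,B\ge0$ satisfy
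$$\mathbb E[\varphi(X)\varphi(Y)]\ \ge\ A\,\mathbb E[\varphi(X)^2]+B\,(\mathbb E\varphi(X))^2\quad\text{for all }\varphi\ge0. \tag{4}$$
If a set $C$ has probability $1/M$, then (4) gives $\Pr(Y\in C\mid X\in C)\ge A+B/M$. Data processing turns this into a divergence bound for the input $\mathbf q(\cdot\mid C)$. The next theorem says that the same bound holds for every input at the same divergence from $\mathbf q$.

**Theorem 2 (Transfer Principle).** *Let $(X,Y)$ be exchangeable and satisfy (4). If $D(\mathbf p\|\mathbf q)=\ln M$ and $1/M<A+B/M<1$, then*
$$D(\mathbf{Tp}\|\mathbf q)\ \ge\ d\Big(A+\frac BM\,\Big\|\,\frac1M\Big).$$
*Equality requires $\mathbf p=\mathbf q(\cdot\mid C)$ for a set $C$ whose indicator attains equality in (4).*

*Proof.* See the Appendix. ∎

## III. Funnels of Markov Chains

A continuous-time chain that leaves each state at rate at most one has transition matrix $\mathbf T=e^{t(\mathbf K-\mathbf I)}$ for a stochastic matrix $\mathbf K$. We call it a *unit-rate chain*. Throughout this section, $t>0$, $\mathbf{Kq}=\mathbf q$, and $(X,Y)$ are the states of the stationary chain at times $0$ and $t$. The chain need not be irreducible.

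### A. The Extremal Curve

The first part of the following lemma supplies the hypothesis of Theorem 1. The second part, which supplies that of Theorem 2, is the classical spectral estimate mentioned in the Introduction.

**Lemma 1.** *For a unit-rate chain:*

1. *$P_{XY}$ is $e^{-2t}$-invertible.*
2. *If the chain is reversible, then for each $M>1$ inequality (4) holds with constants satisfying $A+B/M=\theta+(1-\theta)/M$, where $\theta=e^{-tM/(M-1)}$.*

*Proof.* We have $e^{-2t}\mathbf T^{-1}=e^{-t}[\cosh(t\mathbf K)-\sinh(t\mathbf K)]$. So part 1 holds with $\mathbf R_+=\cosh(t\mathbf K)/\cosh t$ and $\mathbf R_-=\sinh(t\mathbf K)/\sinh t$.

For part 2, let $K$ be the one-step averaging operator, which is self-adjoint on $L^2(\mathbf q)$. The tangent to $\kappa\mapsto e^{t(\kappa-1)}$ at $\kappa_0=-1/(M-1)$ is $A+\theta t\kappa$, and the gap between the function and this tangent at $\kappa=1$ is $B$, where
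$$A=\theta\Big(1+\frac t{M-1}\Big),\qquad B=1-\theta\Big(1+\frac{tM}{M-1}\Big)>0 .$$
Expand $\varphi$ in an orthonormal eigenbasis that contains the constant function. This gives
$$\langle\varphi,e^{t(K-I)}\varphi\rangle\ \ge\ A\,\mathbb E\varphi^2+\theta t\,\langle\varphi,K\varphi\rangle+B(\mathbb E\varphi)^2, \tag{5}$$
with equality only if $K(\varphi-\mathbb E\varphi)=\kappa_0(\varphi-\mathbb E\varphi)$. The middle term is nonnegative for $\varphi\ge0$. The value of $A+B/M$ follows by substitution. ∎

**Definition 2.** A set $C$ is *$M$-perfect* if a $\mathbf K$-step from $C$ never lands in $C$, and a $\mathbf K$-step from any other state lands in $C$ with probability $1/(M-1)$.

By stationarity, such a set has probability $1/M$.

**Theorem 3 (Mr. Gerber's Lemma for Markov Chains).** *For every reversible unit-rate chain, every $\mathbf p$, and every $W\to X\to Y$,*
$$D(\mathbf{Tp}\|\mathbf q)\ge G_t\big(D(\mathbf p\|\mathbf q)\big),\qquad I(W;Y)\ge G_t\big(I(W;X)\big). \tag{6}$$
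*Moreover:*

1. *If $I(W;X)=\ln M\ge\ln2$, equality holds in the second inequality if and only if every posterior $P_{X|W=w}$ is $\mathbf q$ conditioned on an $M$-perfect set.*
2. *For every $x\ge0$, some chain and some $\mathbf p$ with $D(\mathbf p\|\mathbf q)=x$ attain the first bound at all times $t$. The same is true of the second bound when $x\le\ln2$ or $e^x$ is rational.*

*Proof.* See the Appendix. ∎

Thus $G_t(x)$ is the least relative entropy that can remain at time $t$, out of an initial amount $x$, over all reversible unit-rate chains. Without reversibility, Theorem 1 and Lemma 1 still give the sharp linear bound with slope $\gamma_1(e^{-2t})$.

### B. Estimation Privacy Funnel

The $\chi^2$ version introduced in [4] is simpler. Let $x=\chi^2(W;X)>0$. After lifting, apply part 2 of Lemma 1 at time $2t$, with $\varphi=u$ and $M=1+x$. Combining this with Theorem 1 for $\alpha=2$ gives, for reversible unit-rate chains,
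$$\chi^2(W;Y)\ \ge\ x\,\exp\big(-2t\min\{2,\,1+1/x\}\big).$$
Mechanisms whose posteriors are $\mathbf q$ conditioned on $M$-perfect sets, with $M\ge2$, attain this bound too. They therefore solve both funnel problems at once.

## IV. Mr. Gerber's Lemma for $n$ Letters

Let $X^n$ be uniform on $\{0,1\}^n$. An *erased parity* equals $X_1\oplus\cdots\oplus X_n$ with some probability, independently of $X^n$, and is an erasure otherwise.

### A. Symmetric Channels

Every binary-input symmetric channel is equivalent to one that draws a reliability $\rho_i\in[0,1]$ independently of its input, reveals it, and then acts as a BSC with crossover probability $(1-\rho_i)/2$ [19]. Examples are the BSC, the erasure channel and the binary-input Gaussian channel.

**Theorem 4 (Parity Is Least Informative).** *Let $X_1,\dots,X_n$ pass through independent binary-input symmetric channels with reliabilities $\rho_1,\dots,\rho_n$. For $0<\alpha\le2$ and every $W\to X^n\to Y^n$,*
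$$I_{f_\alpha}(W;Y^n)\ \ge\ \mathbb E\big[\gamma_\alpha(\rho_1\cdots\rho_n)\big]\;I_{f_\alpha}(W;X^n).$$
*Erased parities attain equality at every value of $I_{f_\alpha}(W;X^n)$ in $[0,J_\alpha(1)]$.*

*Proof.* The reliabilities are independent of $(W,X^n)$, so we may condition on them and average. Put $\theta=\prod_i\rho_i$. If $\theta=0$, the conditional bound is trivial. Otherwise the source is $\theta$-invertible and Theorem 1 applies. A parity released with probability $\epsilon$ has conditional informations $\epsilon J_\alpha(1)$ and $\epsilon J_\alpha(\theta)$. ∎

### B. The Binary Symmetric Channel

Let $\mathbf K$ flip one uniformly chosen coordinate. At time $t=\frac n2\ln\frac1\rho$, the unit-rate chain is the memoryless BSC. Here a set is $M$-perfect if it contains no two neighbors and every other point has exactly $n/(M-1)$ neighbors in it. These sets are special perfect colorings of the cube [20]. For $M=n+1$, they are exactly the perfect single-error-correcting codes.

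**Theorem 5 ($n$-Letter Mr. Gerber's Lemma).** *Let $0<\delta<\frac12$ and $t=\frac n2\ln\frac1\rho$. Then $\mathsf F_n(x)\ge G_t(x)$ for $0\le x\le n\ln2$. Moreover:*

1. *For $0\le x\le\ln2$, we have $\mathsf F_n(x)=x\,c_2(\rho^n)/\ln2$.*
2. *For $x=\ln M\ge\ln2$, equality holds if and only if the cube contains an $M$-perfect set. In particular, if $2^r-1$ divides $n$, then*
$$\mathsf F_n(r\ln2)=c_{2^r}\big(\rho^{\,n2^{r-1}/(2^r-1)}\big).$$
3. *For $n=2^r-1$ and $x=r\ln2$, a mechanism is optimal if and only if each of its posteriors is uniform on a perfect single-error-correcting code.*
4. *For $(n-1)\ln2\le x\le n\ln2$,*
$$\mathsf F_n(x)=n\,c_2(\rho)-\eta_n\,(n\ln2-x),$$
*where $\eta_n\ln2$ is the mutual information between a uniform bit and $n$ independent BSC observations of it.*

*Proof.* See the Appendix. ∎

The theorem also has an entropy form, opposite in direction to Mrs. Gerber's Lemma. Let $V$ be any random vector in $\{0,1\}^n$ and let $Z^n$ be independent BSC noise. Taking $W=X^n\oplus V$ gives
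$$H(V\oplus Z^n)\ \le\ n\ln2-G_t\big(n\ln2-H(V)\big).$$
By part 3, the uniform law on a Hamming code maximizes $H(V\oplus Z^n)$ among all laws of no greater entropy, at every noise level.

### C. Large Blocks

The bound is asymptotically exact in three regimes, with no divisibility condition.

**Corollary 1.**

1. *For fixed $\delta$ and a fixed integer $r\ge1$, we have $-\frac1n\ln\mathsf F_n(r\ln2)\to\frac{2^r}{2^r-1}\ln\frac1\rho$.*
2. *For fixed $\delta$, if $x_n\to\infty$ and $x_n=o(n)$, then $-\frac1n\ln\mathsf F_n(x_n)\to\ln\frac1\rho$.*
3. *If $n\delta\to t\in(0,\infty)$, then $\mathsf F_n(\ln M)\to G_t(\ln M)$ for every integer $M\ge2$.*

*Proof.* See the Appendix. ∎

So one bit can be released with leakage $\rho^{2n+o(n)}$, whereas any unbounded number of bits leaks at least $\rho^{n+o(n)}$.

## V. Final Remarks

We have determined the extremal funnel of reversible unit-rate chains and derived from it a block form of Mr. Gerber's Lemma. On the cube, the value of $\mathsf F_n(x)$ remains open for $\ln2<x<(n-1)\ln2$ when no $e^x$-perfect set exists. The results of Section IV assume a uniform source, while the one-letter lemma of [4] also covers biased ones. Finally, Theorem 2 accepts any inequality of the form (4), and we have used only the simplest. Stronger linear programming certificates can be inserted directly to bound the leakage of randomized mechanisms at positive rates.

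## Appendix

### A. A Two-Point Inequality

Fix $0<\alpha\le2$ and $0<\theta<1$, and abbreviate $f=f_\alpha$, $J=J_\alpha$, $\gamma=\gamma_\alpha(\theta)$. For $v_+\ge v_-\ge0$, define
$$\xi_\pm=\frac{av_\pm-bv_\mp}{\theta},\qquad\text{so that}\qquad v_\pm=a\xi_\pm+b\xi_\mp .$$
Then $\xi_+\ge v_+\ge v_-\ge\xi_-$ and $\xi_++\xi_-=v_++v_-$. The value $\xi_-$ may be negative, so we need to extend the one-letter lemma to signed inputs.

**Lemma 2.** *There is a convex $\Phi:\mathbb R\to\mathbb R$ with $\Phi\ge f$ on $[0,\infty)$ such that, for all $v_+\ge v_-\ge0$,*
$$\gamma\,[\Phi(\xi_+)+\Phi(\xi_-)]\ \le\ f(v_+)+f(v_-).$$

*Proof.* We use the facts
$$f\ge0,\quad f(1)=f'(1)=0,\quad f(0)=\frac1\alpha,\quad f''(u)=u^{\alpha-2},\quad f(u)-uf'(u)=\frac{1-u^\alpha}{\alpha}.$$

*Step 1: scalar estimates.* The series
$$J(z)=\frac{z^2}2+\sum_{j\ge2}\frac{(2-\alpha)(3-\alpha)\cdots(2j-1-\alpha)}{(2j)!}\,z^{2j}$$
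has nonnegative coefficients and converges at $z=1$. Hence $J(z)/J(1)=\mathbb E z^{2N}$ for a random integer $N\ge1$. By this representation and Chebyshev's association inequality,
$$\gamma\le\theta^2,\qquad J(\theta z)\ge\gamma J(z)\quad(0\le z\le1). \tag{7}$$
We also claim that
$$\gamma\le1-(1-\theta^2)^\alpha. \tag{8}$$
For $\alpha\ge1$ this follows from (7). For $\alpha<1$, the right side is $\sum_{j\ge1}w_j\theta^{2j}$, where $w_j=\big|\binom\alpha j\big|$ is a probability distribution. Also, $\Pr(N=j)$ is proportional to $w_{2j}$. The likelihood ratio $w_{2j}/w_j$ increases in $j$, because its consecutive quotients are
$$\frac{(2j-\alpha)(2j+1-\alpha)}{(2j+1)(2j-2\alpha)}=1+\frac{\alpha+\alpha^2}{(2j+1)(2j-2\alpha)} .$$
So $N$ stochastically dominates $(w_j)$, which proves (8).

*Step 2: nonnegative inputs.* On the cone $v_+\ge v_-\ge0$, set
$$R(\xi_+,\xi_-)=f(v_+)+f(v_-)-\gamma f(\xi_+).$$
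If $\xi_-\ge0$, write $\xi_\pm=m(1\pm z)$ with $z\in[0,1]$, so that $v_\pm=m(1\pm\theta z)$. The identity $f(m(1+z))+f(m(1-z))=2f(m)+2m^\alpha J(z)$ and (7) give
$$R(\xi_+,\xi_-)-\gamma f(\xi_-)=2(1-\gamma)f(m)+2m^\alpha\,[J(\theta z)-\gamma J(z)]\ \ge0. \tag{9}$$
Taking $z=1$ gives $R(\xi_+,0)=\gamma f(0)+2(1-\gamma)f(\xi_+/2)$. Therefore $R(2,0)=\gamma f(0)$ and $\partial_1R(2,0)=0$.

*Step 3: a supporting plane.* The function $R$ is convex on the cone. Indeed, $f''$ is nonincreasing and $\xi_+\ge v_\pm$. So at an interior point, the second derivative of $R$ in the direction $(\dot v_+,\dot v_-)$ is at least
$$f''(\xi_+)\Big[\dot v_+^2+\dot v_-^2-\frac{\gamma}{\theta^2}(a\dot v_+-b\dot v_-)^2\Big].$$
This is nonnegative because $\gamma\le\theta^2$ and $a^2+b^2\le1$.

The point $(\xi_+,\xi_-)=(2,0)$ corresponds to $v_\pm=1\pm\theta$ and is interior. The tangent plane there gives, on the whole cone,
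$$R(\xi_+,\xi_-)\ \ge\ \gamma\,\ell(\xi_-),\qquad \ell(\xi)\triangleq f(0)+\frac{bf'(1+\theta)+af'(1-\theta)}{\gamma}\,\xi . \tag{10}$$

*Step 4: $\gamma\ell$ lies below $f$.* Put $m_0=1-\theta^2=b(1+\theta)+a(1-\theta)$. Since $f'$ is concave, the slope of $\gamma\ell$ is at most $f'(m_0)$. The tangent to $f$ at $m_0$, together with (8), yields for $v\ge0$
$$f(v)\ \ge\ \frac{1-m_0^\alpha}{\alpha}+f'(m_0)\,v\ \ge\ \gamma\,\ell(v). \tag{11}$$

*Step 5: the extension.* Let $\Phi=\ell$ on $(-\infty,0]$ and $\Phi=\max\{f,\ell\}$ on $[0,\infty)$. Since $f(0)=\ell(0)$, the function $\Phi-\ell$ is convex and nondecreasing. So $\Phi$ is convex, and $\Phi(\xi_+)=\ell(\xi_+)$ implies $\Phi(\xi_-)=\ell(\xi_-)$. Three cases remain.

- If $\Phi=\ell$ at both points, use (11) and $\ell(\xi_+)+\ell(\xi_-)=\ell(v_+)+\ell(v_-)$.
- If $\Phi=\ell$ only at $\xi_-$, use (10).
- If $\Phi=\ell$ at neither point, then $\xi_->0$ and (9) applies. ∎

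### B. Proof of Theorem 1 (Linear Bound)

For $\theta=1$, the claim is data processing under $\mathbf R_+$. Assume $\theta<1$, and let $v=\mathbf{Tp}/\mathbf{Tq}$.

Each of $\mathbf R_\pm$, applied to $P_Y$, defines a coupling of $P_Y$ and $P_X$. Glue these couplings along $X$ to obtain $(X,Y',Y'')$. Both $V'=v(Y')$ and $V''=v(Y'')$ have the law of $v(Y)$. Dividing the identity $\theta\mathbf p=(a\mathbf R_+-b\mathbf R_-)\mathbf{Tp}$ by $\mathbf q$ gives
$$u(X)=\mathbb E\Big[\frac{aV'-bV''}{\theta}\,\Big|\,X\Big].$$
With $\Phi$ from Lemma 2, Jensen's inequality gives
$$D_f(\mathbf p\|\mathbf q)\ \le\ \mathbb E\,\Phi(u(X))\ \le\ \mathbb E\,\Phi\Big(\frac{aV'-bV''}\theta\Big).$$

We now use the following rearrangement inequality [21]. For convex $\Phi$ and bounded real variables $Z_1,Z_2$ with prescribed marginals, $\mathbb E\Phi(Z_1+Z_2)$ is largest when both are nondecreasing functions of one uniform variable $U$. We may therefore replace $(V',V'')$ by $(Q(U),Q(1-U))$, where $Q$ is the quantile function of $v(Y)$.

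This new pair is exchangeable. Let $v_+$ and $v_-$ be its larger and smaller entries. By Lemma 2,
$$D_f(\mathbf p\|\mathbf q)\le\tfrac12\,\mathbb E[\Phi(\xi_+)+\Phi(\xi_-)]\le\frac1{2\gamma}\,\mathbb E[f(v_+)+f(v_-)]=\frac1\gamma D_f(\mathbf{Tp}\|\mathbf{Tq}).$$
Averaging over the posteriors $\mathbf p=P_{X|W=w}$ proves the second claim. ∎

### C. A Convexity Lemma

**Lemma 3.** *Let $L(s)=\ln(1+e^s)$ and $\psi(s)=\sqrt{e^{-s}L(s)}$. Then $0<\psi<1$, $L$ is strictly convex, and $L+2\psi$ is convex on $\mathbb R$.*

*Proof.* The first two claims are immediate. Put $\sigma=L'=e^s/(1+e^s)$, so that $L''=\sigma(1-\sigma)$ and $\sigma^2=e^sL''$. Differentiating $\ln\psi=\frac12(\ln L-s)$ twice gives
$$2\psi''=\psi\Big[\frac12\Big(1-\frac\sigma L\Big)^2+\frac{L''}{L}-\frac{\sigma^2}{L^2}\Big].$$
If $L\ge5/2$, then $\sigma/L\le2/5$, so the bracket is at least $\frac9{50}-\frac4{25}>0$.

If $L\le5/2$, drop the first term in the bracket and put $\omega=(e^L-1-L)/L^2$. Since $e^s=e^L-1$, we get
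$$2\psi''\ge-\psi\,\omega\,L'',\qquad \psi^2=\frac1{1+\omega L}.$$
It suffices to show that $\omega^2\le1+\omega L$. By its power series, $\omega$ increases with $L$. For $L\le1$, we have $\omega\le e-2<1$. For $1\le L\le5/2$, the bound $e^{5/2}<12.5$ gives $\omega<3/2$, and so $\omega^2\le1+\omega\le1+\omega L$. ∎

### D. Proof of Theorem 2 (Transfer Principle)

Put $p=A+B/M$ and define $\theta\in(0,1)$ by $p=\theta+(1-\theta)/M$. Taking $\varphi=1$ in (4) gives $A+B\le1$. Hence
$$\theta=\frac{MA+B-1}{M-1}\le A,\qquad B=M(p-A)\le M(p-\theta)=1-\theta. \tag{12}$$

Let $\beta=\theta/(1-\theta)$, $g=\ln(1+\beta u)\ge0$ and $\varphi=\sqrt{ug}$. The variational formula for relative entropy gives
$$D(\mathbf{Tp}\|\mathbf q)\ \ge\ \mathbb E[u(X)g(Y)]-\ln\mathbb Ee^{g(Y)}=\mathbb E[u(X)g(Y)]-\ln(1+\beta).$$
By exchangeability, the arithmetic–geometric mean inequality, and (4),
$$\mathbb E[u(X)g(Y)]=\tfrac12\,\mathbb E[u(X)g(Y)+u(Y)g(X)]\ge\mathbb E[\varphi(X)\varphi(Y)]\ge A\,\mathbb E\varphi^2+B(\mathbb E\varphi)^2 .$$

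Let $\tilde X\sim\mathbf p$ and $S=\ln(\beta u(\tilde X))$. Then
$$\mathbb E\varphi^2=\mathbb EL(S),\qquad \mathbb E\varphi=\sqrt\beta\;\mathbb E\psi(S),\qquad \mathbb ES=\ln(\beta M)\triangleq s_0 .$$
Write $\psi_0=\psi(s_0)$ and $\lambda=B\beta\psi_0$. The inequality $(\mathbb E\psi(S))^2\ge2\psi_0\mathbb E\psi(S)-\psi_0^2$ gives
$$A\,\mathbb E\varphi^2+B(\mathbb E\varphi)^2\ \ge\ \mathbb E\big[AL(S)+2\lambda\psi(S)\big]-\lambda\psi_0 .$$

By (12), $0\le\lambda\le\theta\psi_0<A$. Lemma 3 then shows that
$$AL+2\lambda\psi=(A-\lambda)L+\lambda(L+2\psi)$$
is strictly convex. By Jensen's inequality, the preceding lower bound is at least
$$AL(s_0)+B\beta\psi_0^2=\Big(A+\frac BM\Big)L(s_0)=p\ln(1+\beta M).$$
Since $1+\beta=1/(1-\theta)$ and $1+\beta M=Mp/(1-\theta)$, we conclude that
$$D(\mathbf{Tp}\|\mathbf q)\ \ge\ p\ln(Mp)+(1-p)\ln(1-\theta)=d(p\,\|\,1/M).$$

Equality in Jensen's inequality forces $S$ to be constant, so $u$ is constant on its support $C$. Then $\varphi$ is a positive multiple of $\mathbf 1_C$, and it must attain equality in (4). ∎

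### E. Proof of Theorem 3 (Markov Chains)

If $D(\mathbf p\|\mathbf q)\le\ln2$, apply Theorem 1 with $\alpha=1$ and part 1 of Lemma 1. If $D(\mathbf p\|\mathbf q)=\ln M\ge\ln2$, apply Theorem 2 and part 2 of Lemma 1. This proves the first inequality in (6). The lift of a reversible unit-rate chain is again such a chain, so the second inequality follows.

*Equality.* Work with the lifted chain, and suppose that equality holds at $\ln M\ge\ln2$. By Theorem 2, $u=M\mathbf 1_C$ for a set $C$ of probability $1/M$ whose indicator attains equality in (4), and hence in (5). The eigenvalue condition following (5) becomes
$$K\mathbf 1_C=\frac{1-\mathbf 1_C}{M-1}.$$
So every section $\{x:(w,x)\in C\}$ is $M$-perfect.

Conversely, if $C$ is $M$-perfect and $u=M\mathbf 1_C$, then $u-1$ is an eigenfunction of $K$ with eigenvalue $-1/(M-1)$. The density at time $t$ is therefore $\theta u+1-\theta$, with $\theta=e^{-tM/(M-1)}$. Its divergence is $c_M(\theta)$.

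*Sharpness.* For $x\le\ln2$, take a uniform bit that flips at rate one, and let $W$ be an erased copy of it. This attains the second bound, and its lift attains the first.

For real $M\ge2$, take two states with stationary probabilities $1/M$ and $1-1/M$, and with exit rates $1$ and $1/(M-1)$. The first state is an $M$-perfect set, so starting there attains the first bound.

For rational $M=m/j\ge2$, let $X$ be a uniform $j$-subset of $\{1,\dots,m\}$. Let $\mathbf K$ move to a uniform disjoint $j$-subset, and let $W$ be a uniform element of $X$. The posterior given $W=w$ is uniform on the subsets containing $w$. This family is $M$-perfect because $j/(m-j)=1/(M-1)$. ∎

### F. Proof of Theorem 5 ($n$-Letter Mr. Gerber's Lemma)

The lower bound is Theorem 3, and part 1 follows from Theorem 4.

For $x>0$, every optimizer has $I(W;X^n)=x$. Otherwise erasing would strictly reduce its leakage, which is positive by Theorem 4. So by Theorem 3, equality at $x=\ln M\ge\ln2$ requires an $M$-perfect set. Conversely, given such a set $C$, let $W=X^n\oplus V$ with $V$ independent and uniform on $C$. Its posteriors are uniform on translates of $C$, so it attains the bound.

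If $2^r-1$ divides $n$, let $\mathbf H$ be an $r\times n$ binary matrix in which every nonzero column appears $n/(2^r-1)$ times. Every coset of its kernel is $2^r$-perfect, so the syndrome $W=\mathbf HX^n$ is optimal. This proves part 2. Part 3 is the equality statement of Theorem 3 with $M=n+1$.

For part 4, we claim that every input law on $\{0,1\}^n$ satisfies
$$I(X^n;Y^n)\le\eta_nH(X^n). \tag{13}$$

First consider the channel that maps a bit $U$ to $n$ independent BSC observations $\tilde Y^n$. It is symmetric and has capacity $\eta_n\ln2$. Apply Theorem 4 to one use of it, with $W$ equal to the uniform input plus an independent bit distributed as $U$. This gives
$$\eta_n\ln2-I(U;\tilde Y^n)\ \ge\ \eta_n\big(\ln2-H(U)\big).$$
So $I(U;\tilde Y^n)\le\eta_nH(U)$ for every law of $U$.

Now fix a value of $X^{i-1}$ for which $X_i$ is not deterministic. The channel from $U=X_i$ to $Y^n$ can be simulated from $\tilde Y^n$, by an argument familiar from differential privacy [22]. Draw $x^{(0)}$ and $x^{(1)}$ independently from the conditional laws of $X^n$ given $X_i=0$ and $X_i=1$. Where they agree, pass their common bit through a fresh BSC. Where they differ, output $x^{(0)}_j\oplus\tilde Y_j$. Hence
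$$I(X_i;Y^n|X^{i-1})\le\eta_nH(X_i|X^{i-1}),$$
and summing over $i$ proves (13).

Applying (13) to each posterior gives
$$I(W;Y^n)=n\,c_2(\rho)-I(X^n;Y^n|W)\ \ge\ n\,c_2(\rho)-\eta_nH(X^n|W).$$
Equality holds when $W$ reveals $X^n$ up to complementation and, with some probability, reveals it completely. ∎

### G. Proof of Corollary 1 (Large Blocks)

For $M\ge2$, Pinsker's inequality and $D\le\chi^2$ give $\theta^2/2\le c_M(\theta)\le(M-1)\theta^2$. Let $M=2^r$, and let $n'$ be the largest multiple of $M-1$ not exceeding $n$. Theorem 5 gives a lower bound, and the syndrome of the first $n'$ coordinates gives an upper bound:
$$\tfrac12\,\rho^{\,nM/(M-1)}\ \le\ \mathsf F_n(r\ln2)\ \le\ (M-1)\,\rho^{\,n'M/(M-1)}\qquad(n\ge M-1).$$
This proves part 1.

For part 2, monotonicity of $\mathsf F_n$ and part 1 with $r\to\infty$ give $\mathsf F_n(x_n)\ge\rho^{n+o(n)}$. For the reverse inequality, let $r=\lceil x_n/\ln2\rceil=o(n)$. By Hoeffding's inequality and a union bound, some $r\times n$ binary matrix $\mathbf H$ has all nontrivial row combinations $c$ of weight $|c|\ge n/2-o(n)$. It has rank $r$, and
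$$I(\mathbf HX^n;Y^n)\ \le\ \chi^2(\mathbf HX^n;Y^n)=\sum_{c\ne0}\rho^{2|c|}\ \le\ 2^r\rho^{\,n-o(n)} .$$

For part 3, the lower bound follows from Theorem 5, since $\frac n2\ln\frac1\rho\to t$. For the upper bound, let $k_1,k_2,\dots$ cycle through $1,\dots,M-1$, and put $W=\sum_ik_iX_i\bmod M$. The nontrivial Fourier coefficients of $W$ have modulus $\prod_i|\cos(\pi jk_i/M)|\to0$. Hence $I(W;X^n)=H(W)\to\ln M$.

The noise $Z^n=X^n\oplus Y^n$ is independent of $Y^n$, and
$$W=\sum_ik_iY_i+\sum_iZ_i(1-2Y_i)k_i\pmod M .$$
The empirical law of the residues $(1-2Y_i)k_i$ tends in probability to the uniform law on the nonzero residues. Given $Y^n$, the law of the last sum therefore converges in probability to that of a sum of Poisson$(t)$ many independent uniform nonzero residues. This limit has entropy $\ln M-G_t(\ln M)$, so $I(W;Y^n)\to G_t(\ln M)$.

It remains to supply the missing $o(1)$ of $I(W;X^n)$, which we do by also revealing $X^n$ with a small probability $\epsilon$. This raises $I(W;X^n)$ by $\epsilon H(X^n|W)$ and raises the leakage by $\epsilon I(X^n;Y^n|W)$, which is no larger. ∎
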